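\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\opnorm}[1]{\|#1\|_{\rm op}}
\newcommand{\hs}[1]{\|#1\|_{\rm hs}}
\newcommand{\TV}{{\sf TV}}
\newcommand{\sig}{{\sf sig}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\D}{\mathcal{D}}

\title{Tempered Adversarial Nets for Location and Scatter:\\ A Smooth Functional with Maximal Breakdown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High breakdown and differentiability are two classical requirements on a robust functional, and they have been hard to reconcile for multivariate location and scatter. We show that they are compatible in every dimension. We construct an affine equivariant functional that is defined at every distribution not carried by a hyperplane. At each such distribution it is locally uniformly Fr\'echet differentiable to all orders, and its breakdown point equals the upper bound of Davies and Gather. The construction starts from the scoring rule GAN of Gao, Yao and Zhu, replaces both optimizations by averages, and screens the generators with a smooth gate. The resulting estimator is asymptotically normal at every distribution in the domain. With a suitable smoothing parameter it also attains the minimax rate for contaminated elliptical distributions, with constants free of the dimension.
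\end{abstract}

\section{Introduction}

We study functionals $\Theta(P)=(\theta(P),\Sigma(P))$ that assign a location vector and a positive definite scatter matrix to a distribution $P$ on $\R^p$. Such a functional is \textit{affine equivariant} if its value at the image of $P$ under an invertible map $x\mapsto Ax+v$ is $(A\theta(P)+v,A\Sigma(P)A^T)$. Let $\Delta(P)$ be the supremum of the masses that $P$ gives to hyperplanes. An equivariant functional cannot be defined at a distribution carried by a hyperplane, so the largest possible domain is
$$\D=\{P:\Delta(P)<1\}.$$
Two properties are wanted on this domain. The first is a high breakdown point, which protects against gross errors. It cannot exceed $(1-\Delta(P))/2$ \cite{DG05}. The second is locally uniform Fr\'echet differentiability, which makes normal approximations valid in a whole neighborhood of $P$, whether or not a model holds \cite{D98}. Can one equivariant functional have both?

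For $p=1$, Davies \cite{D98} constructed locally uniformly linearizable functionals with high breakdown. For $p\geq2$, the known constructions give up one of the two properties. The multivariate $t$-functionals are smooth on a large domain \cite{KT91,DSW09}, but their breakdown point is at most $1/p$ \cite{M76}. The minimum covariance determinant and the S-functionals have high breakdown \cite{R85,D87}, but they solve nonconvex problems, and their expansions require uniqueness and regularity of the solution \cite{TT00,CL12}. The limit theory of the Stahel--Donoho estimator also needs conditions on $P$ \cite{ZCH04}. Globally defined high breakdown functionals that are locally Lipschitz were obtained in \cite{D93}; see also \cite{Di93}. To our knowledge, the step from Lipschitz continuity to differentiability has remained open, as has the attainment of the bound $(1-\Delta(P))/2$ by a single functional at every $P$.

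High-dimensional statistics adds a third requirement. With $n$ Gaussian observations and contamination proportion $\epsilon$, the minimax error is of order $\sqrt{p/n}+\epsilon$ \cite{CGR18}. It is attained by maximizing depth functions, but depth maximizers are not asymptotically linear in general \cite{BH99}.

Our starting point is the work of Gao, Yao and Zhu \cite{GYZ20}. They showed that a depth function can be replaced by a generative adversarial net (GAN) with a smooth proper scoring rule and small output weights, at no cost in the rate. For elliptical distributions their proof uses two discriminators in each direction, one for location and one for scale. The unknown radial law is removed by calibrating the mean of the second one. We use this objective as an energy and average over both players, so that no maximizer or minimizer has to be selected. The main new ingredient is a weight on the generators that accounts exactly for the mass on hyperplanes and is nevertheless smooth in $P$.

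\paragraph{Main Contributions.}
For each smoothing parameter $h\in(0,1]$ we construct an affine equivariant functional $\Theta_h$ on $\D$ with the following properties.
\begin{itemize}
\item It is locally uniformly Fr\'echet differentiable to all orders, in the halfspace metric, at every $P\in\D$. No moment, density or symmetry is assumed.
\item Its total variation breakdown point is $(1-\Delta(P))/2$ at every $P\in\D$. Its replacement breakdown point is the largest possible at every sample not contained in a hyperplane, in general position or not.
\item Its error at a contaminated elliptical distribution is $O(\sqrt{p/n}+\epsilon+h)$, with a constant free of $p$. No differentiable equivariant functional has such a bound without the last term.
\end{itemize}
A smooth high breakdown regression functional follows as a corollary. The results are statistical, and we do not claim that $\Theta_h$ can be computed in polynomial time.

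\paragraph{Connections to the Literature.}
GANs were introduced into robust estimation in \cite{GLYZ19} and developed in \cite{GYZ20,WT}. A related minimum distance estimator of location has breakdown point $1/2$ at halfspace-symmetric distributions \cite{ZJS20}. Estimating scatter by matching one-dimensional scales goes back to \cite{MSY92}. Replacing an optimizer by a quasi-posterior is also a known device \cite{CH03,SW17,BB20}. Our gate extends the idea behind the modified median absolute deviation of \cite{DG05}, which attains the finite-sample breakdown bound for $p=1$ by adjusting the coverage of an interval for atoms. To make the gate smooth we use functions that depend locally on finitely many coordinates, a technique from Banach space theory \cite{DGZ93}.

\paragraph{Paper Organization.}
Section \ref{sec:frame} defines the functional. Section \ref{sec:main} treats smoothness and breakdown, Section \ref{sec:ell} treats elliptical distributions, and Section \ref{sec:reg} treats regression. The proofs are in Section \ref{sec:proof}.

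\paragraph{Notation.}
We write $Pf=\int f\,dP$, $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $\sig(t)=1/(1+e^{-t})$. The Euclidean and operator norms are $\|\cdot\|$ and $\opnorm{\cdot}$. The standard normal distribution function is $\Phi$, the empirical measure of a sample from $P$ is $P_n$, and $\TV(P,Q)=\sup_B|P(B)-Q(B)|$. The space $\mathcal M$ of finite signed measures on $\R^p$ carries the affine invariant \textit{halfspace norm}
$$\hs{\mu}=\sup_{v\in\R^p,\,t\in\R}|\mu\{x:v^Tx>t\}|.$$
A \textit{flat} is an affine subspace of dimension at most $p-1$; the empty set is a flat of dimension $-1$. Integrals in $du$ are over the uniform distribution on the unit sphere. Constants $c,C,C_k$ may change from line to line and may depend on the scoring rule. They do not depend on $p$ or $h$.

\section{A Tempered Framework of Proper Scoring Rules}\label{sec:frame}

\subsection{Generators and Discriminators}

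Fix a proper scoring rule in its Savage representation,
$$S(t,1)=G(t)+(1-t)G'(t),\qquad S(t,0)=G(t)-tG'(t),$$
where $G$ is convex. The following condition is assumed throughout. It holds for the log score and the quadratic score.

\begin{condition}\label{cond:G}
The function $G$ is three times continuously differentiable on $[1/4,3/4]$, and $c_G=G''(1/2)/8$ is positive.
\end{condition}

A generator is a pair $g=(\eta,\Gamma)$ with $\eta\in\R^p$ and $\Gamma$ positive definite. It produces $N(\eta,\Gamma)$ and standardizes a point by $z_g(x)=\Gamma^{-1/2}(x-\eta)$. Two sigmoid units with intercepts form the bump
$$b(t)=\frac{\sig(t+1)-\sig(t-1)}{\sig(1)-\sig(-1)}=\frac{1+\cosh1}{\cosh t+\cosh1},$$
which decreases from $1$ to $0$ as $|t|$ grows. We use the discriminators
\begin{equation}\label{eq:T}
T(x)=\sig\big(w\,\varphi(u^Tz_g(x))\big),\qquad w\in\{-h,h\},\quad\varphi\in\{\sig,b\},\quad\|u\|=1.
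\end{equation}
They are networks with one hidden layer, of the kind studied in \cite{GYZ20}. The normalized GAN objective is
$$F(P;g,T)=\frac{1}{c_Gh}\Big[\E_{X\sim P}S(T(X),1)+\E_{X\sim N(\eta,\Gamma)}S(T(X),0)-2G(1/2)\Big].$$
In place of the maximum over $T$ we use the partition function
\begin{equation}\label{eq:Z}
Z(P;g)=\frac14\sum_{w,\varphi}\int e^{\lambda F(P;g,T)}\,du,\qquad\lambda=\frac{p^2\log(2p/h)}{h}.
\end{equation}
A generator is penalized through the factor $1/Z(P;g)$.

\subsection{A Smooth Gate}

Since $F$ is bounded, this penalty cannot exclude degenerate generators. We therefore introduce a soft inlier classifier built from the same units,
$$k_g(x)=\int b(u^Tz_g(x))\,du.$$
It takes values in $(0,1]$, depends only on $\|z_g(x)\|$, and tends to zero as $\|z_g(x)\|\to\infty$. For a flat $V$, define the margins
\begin{equation}\label{eq:m}
m_V(P;g)=2Pk_g-1-P(k_g\I_V),\qquad m(P;g)=\inf_Vm_V(P;g).
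\end{equation}
Equivalently, $m_V=P(k_g\I_{V^c})-P(1-k_g)$. A positive margin says that the accepted mass outweighs the rejected mass, even after any one hyperplane is discarded.

We will keep only the generators with $m>0$. The infimum in (\ref{eq:m}) is not differentiable, so we cannot simply apply a cutoff to $m$. Fix a $C^\infty$ function $\gamma:\R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $0<a\leq1/16$, set
\begin{equation}\label{eq:Wa}
s=\frac a{5p},\qquad t_j=2a-4s(j+1),\qquad W_a(P;g)=\prod_V\gamma\left(\frac{m_V(P;g)-t_{\dim V}}{s}\right).
\end{equation}
The product runs over all flats and means the infimum of the finite subproducts. Smaller flats face stricter thresholds. We will see that, for this reason, only boundedly many factors matter near any given $P$. The \textit{gate} is
\begin{equation}\label{eq:W}
W(P;g)=\sum_{l\geq1}2^{-pl^2}\,W_{a_l}(P;g),\qquad a_l=2^{-l-3}.
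\end{equation}

\subsection{The Functional}

Let $\pi(dg)=\det(\Gamma)^{-(p+2)}\,d\eta\,d\Gamma$, where $d\Gamma$ is Lebesgue measure on the entries $\Gamma_{ij}$ with $i\leq j$. For $P\in\D$, define
\begin{equation}\label{eq:def}
\Theta_h(P)=(\theta_h(P),\Sigma_h(P))=\frac{\int(\eta,\Gamma)\,W(P;g)Z(P;g)^{-1}\,\pi(dg)}{\int W(P;g)Z(P;g)^{-1}\,\pi(dg)}.
\end{equation}
The measure $\pi$ is infinite and favors small determinants. The gate makes the integrals converge.

\section{Smoothness and Breakdown}\label{sec:main}

\subsection{Limits of Equivariant Functionals}

We say that $\Theta$ \textit{breaks down} on a set of distributions if the set leaves $\D$, or if
$$\|\theta(Q)\|+\opnorm{\Sigma(Q)}+\opnorm{\Sigma(Q)^{-1}}$$
is unbounded on it. The breakdown point $\epsilon^*(\Theta,P)$ is the infimum of those $\epsilon$ for which $\Theta$ breaks down on $\{Q:\TV(Q,P)\leq\epsilon\}$. The replacement breakdown point $\epsilon_n^*(\Theta,P_n)$ is the smallest fraction $j/n$ for which it breaks down on the samples obtained by replacing at most $j$ observations.

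\begin{proposition}\label{prop:limits}
Let $\Theta$ be affine equivariant on $\D$.
\begin{enumerate}
\item For all $P,P_n\in\D$,
\begin{equation}\label{eq:DG}
\epsilon^*(\Theta,P)\leq\frac{1-\Delta(P)}2,\qquad\epsilon_n^*(\Theta,P_n)\leq\frac1n\left\lfloor\frac{n-n\Delta(P_n)+1}2\right\rfloor.
\end{equation}
\item If $\Theta$ is weakly continuous on all of $\D$, then $\epsilon^*(\Theta,N(0,I_p))=0$.
\end{enumerate}
\end{proposition}

The first part is the bound of \cite{DG05}, whose short argument we recall in Section \ref{sec:proof}. The second part shows that smoothness on $\D$ must refer to a topology finer than weak convergence. The halfspace norm is a natural choice, because empirical measures converge in it at the parametric rate. By the Vapnik--Chervonenkis bound \cite{VW96} and the bounded difference inequality, every $P$ satisfies
\begin{equation}\label{eq:VC}
\Prob\left(\hs{P_n-P}>C\sqrt{p/n}+t\right)\leq e^{-2nt^2}.
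\end{equation}
Moreover, weak convergence to a distribution with $\Delta(P)=0$ implies convergence in this norm \cite{RR62}.

\subsection{A Functional That Reaches the Limits}

\begin{definition}\label{def:smooth}
A map $R$ from a convex set $\mathcal U$ of distributions to a Euclidean space is \emph{uniformly smooth} if there are $k$-linear maps $D^kR(P)$ on $(\mathcal M,\hs{\cdot})$, with $D^0R=R$, such that for every $k\geq0$ we have $\sup_{P\in\mathcal U}\|D^kR(P)\|<\infty$ and
$$\frac d{dt}D^kR(P_t)[\mu_1,\dots,\mu_k]=D^{k+1}R(P_t)[\mu_1,\dots,\mu_k,Q-P]$$
along every segment $P_t=P+t(Q-P)$ in $\mathcal U$.
\end{definition}

Taylor's formula then gives, for all $P,Q\in\mathcal U$,
\begin{equation}\label{eq:taylor}
\Big\|R(Q)-\sum_{j=0}^k\frac1{j!}D^jR(P)[Q-P,\dots,Q-P]\Big\|\leq\frac{\sup_{\mathcal U}\|D^{k+1}R\|}{(k+1)!}\,\hs{Q-P}^{k+1}.
\end{equation}
The case $k=1$ is uniform Fr\'echet differentiability with a quadratic remainder.

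\begin{thm}\label{thm:smooth}
For every $p\geq1$ and $h\in(0,1]$, the functional $\Theta_h$ is well defined and affine equivariant on $\D$. For every $P\in\D$, it is uniformly smooth on
$$\mathcal U_P=\{Q:\hs{Q-P}\leq(1-\Delta(P))/16\}\subset\D.$$
Moreover, $D\Theta_h(Q)[\mu]=\int\psi_Q\,d\mu$ for measurable functions $\psi_Q$ that are bounded uniformly over $Q\in\mathcal U_P$.
\end{thm}

Together with (\ref{eq:VC}) and (\ref{eq:taylor}), the theorem immediately gives a locally uniform linear expansion.

\begin{corollary}
Fix $p$, $h$ and $P\in\D$. For $X_1,\dots,X_n\stackrel{iid}{\sim}Q$,
$$\Theta_h(Q_n)-\Theta_h(Q)=\frac1n\sum_{i=1}^n\big(\psi_Q(X_i)-Q\psi_Q\big)+O_{\Prob}(1/n),$$
uniformly over $\hs{Q-P}\leq(1-\Delta(P))/32$. In particular, $\sqrt n(\Theta_h(P_n)-\Theta_h(P))$ has a centered Gaussian limit for every $P\in\D$.
\end{corollary}

Smoothness costs nothing in breakdown.

\begin{thm}\label{thm:break}
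For every $p\geq1$ and $h\in(0,1]$, the functional $\Theta_h$ attains equality in both bounds of (\ref{eq:DG}), for all $P,P_n\in\D$.
\end{thm}

For samples in general position, S-estimators attain the second bound once their tuning constant is matched to $n$ and $p$ \cite{D87}. Here one functional attains it for all sample sizes and all patterns of ties and coplanar points. It is not told the value of $\Delta$ for the uncontaminated data.

\section{Elliptical Distributions}\label{sec:ell}

Let $E(\theta,\Sigma,H)$ be the law of $\theta+\Sigma^{1/2}X$, where $X$ is spherically symmetric and its projections on unit vectors have law $H$. As in \cite{GYZ20}, we fix the scale of $\Sigma$ through the mean of a bounded function. For $M\geq1$, let $\mathcal H(M)$ be the set of such laws $H$ with
$$\int b\,dH=\int b\,d\Phi,\qquad\sup_tH([t,t+1/M])\leq\frac14.$$
Every continuous $H$ can be rescaled into $\mathcal H(M)$ for some $M$. The Gaussian law belongs to $\mathcal H(2)$. A multivariate $t$-distribution, including the Cauchy, needs a value of $M$ that does not depend on $p$. Errors are measured in the standardized norm
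$$\|(v,A)\|_\Sigma=\|\Sigma^{-1/2}v\|+\opnorm{\Sigma^{-1/2}A\Sigma^{-1/2}}.$$

\begin{thm}\label{thm:ell}
There are constants $c_M,C_M>0$, depending only on $M$ and the scoring rule, with the following property. Let $P_0=E(\theta,\Sigma,H)$ with $H\in\mathcal H(M)$, and let $h\leq c_M$. Then all distributions $P,Q$ within halfspace distance $c_M$ of $P_0$ belong to $\D$ and satisfy
\begin{align}
\|\Theta_h(Q)-(\theta,\Sigma)\|_\Sigma&\leq C_M\big(\hs{Q-P_0}+h\big),\label{eq:bias}\\
\Big\|\Theta_h(Q)-\Theta_h(P)-\int\psi_P\,d(Q-P)\Big\|_\Sigma&\leq C_M\lambda^2\hs{Q-P}^2.\label{eq:bahadur}
\end{align}
\end{thm}

Taking $Q=P_n$ and using (\ref{eq:VC}) gives the rate.

\begin{corollary}\label{cor:rate}
Let $X_1,\dots,X_n\stackrel{iid}{\sim}P$ with $\TV(P,E(\theta,\Sigma,H))\leq\epsilon$ and $H\in\mathcal H(M)$. If $\sqrt{p/n}+\epsilon+h$ is below a constant depending only on $M$ and the scoring rule, then
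$$\|\Theta_h(P_n)-(\theta,\Sigma)\|_\Sigma\leq C_M\left(\sqrt{\frac pn}+\epsilon+h\right)$$
with probability at least $1-e^{-2(p+n\epsilon^2)}$.
\end{corollary}

For $h\leq\sqrt{p/n}+\epsilon$ this is the minimax rate, since $\sqrt{p/n}+\epsilon$ is already a lower bound for Gaussian location and covariance under Huber's model \cite{CGR18}. The choice $h=n^{-1/2}$ needs no knowledge of $\epsilon$, $H$ or $M$. For a given $\epsilon>0$, the choice $h=\epsilon$ gives one functional that is rate optimal for all $n\gtrsim p$ and asymptotically normal under every contamination. By (\ref{eq:bahadur}), its linearization error is polynomial in $p$ and $1/h$. At an uncontaminated elliptical law, equivariance under rotations shows that $\Theta_h$ returns exactly $\theta$ and a multiple of $\Sigma$.

The term $h$ cannot be removed. The following statement is a form of the classical lower bound on gross-error sensitivity \cite{HRRS86}.

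\begin{proposition}\label{prop:price}
Let $\Theta$ be affine equivariant and Fr\'echet differentiable for $\hs{\cdot}$ at $P_0=N(0,I_p)$, with $\Theta(P_0)=(0,I_p)$. Then
$$\liminf_{\epsilon\to0}\sup_{\TV(Q,P_0)\leq\epsilon}\frac{\|\theta(Q)\|}\epsilon\geq\sqrt p,\qquad\liminf_{\epsilon\to0}\sup_{\TV(Q,P_0)\leq\epsilon}\frac{\opnorm{\Sigma(Q)-I_p}}\epsilon\geq p+1.$$
\end{proposition}

Thus a differentiable functional can have a dimension-free bias bound only above some positive level of contamination. Theorem \ref{thm:ell} shows that this level can be made arbitrarily small.

\section{Linear Regression}\label{sec:reg}

Let $P$ be the law of $(x,y)\in\R^{p-1}\times\R$, with $p\geq2$. Partition $\Theta_h(P)$ accordingly, and define the slope and intercept by
$$\beta_h(P)=\Sigma_{xx}^{-1}\Sigma_{xy},\qquad\alpha_h(P)=\theta_y-\beta_h(P)^T\theta_x.$$

\begin{corollary}\label{cor:reg}
The functional $(\alpha_h,\beta_h)$ is regression, scale and affine equivariant. For every $P\in\D$, it is uniformly smooth on $\mathcal U_P$ and bounded on every total variation ball around $P$ of radius less than $(1-\Delta(P))/2$. If $y=\alpha+\beta^Tx+\xi$ with $\xi$ conditionally symmetric given $x$, it equals $(\alpha,\beta)$.
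\end{corollary}

When $y$ has a continuous conditional law, $\Delta(P)$ equals the corresponding quantity for the design, and the radius is the upper bound of \cite{DG05} for regression. In comparison, the high breakdown regression functional of \cite{D93} was shown to be Lipschitz at models with normal errors.

\section{Proofs}\label{sec:proof}

\subsection{Some Lemmas}

The following lemmas are proved in Section \ref{sec:aux}. For $r\geq1$, write
$$\Omega_r=\{g:\opnorm{\Gamma^{-1}}\leq r,\ \eta^T\Gamma^{-1}\eta\leq r\}.$$

\begin{lemma}\label{lem:norm}
Let $f\in C^1(\R)$ have an integrable derivative and satisfy $f(-\infty)=0$. For every affine function $l$, flat $V$ and $\mu\in\mathcal M$,
$$\Big|\int f(l)\,d\mu\Big|\leq\|f'\|_1\hs{\mu},\qquad\Big|\int_Vf(l)\,d\mu\Big|\leq2\|f'\|_1\hs{\mu},\qquad|\mu(V)|\leq2\hs{\mu}.$$
Moreover, for all $V$ and $g$,
\begin{equation}\label{eq:mlip}
|m_V(P;g)-m_V(Q;g)|\leq8\hs{P-Q}\wedge2\TV(P,Q).
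\end{equation}
\end{lemma}

\begin{lemma}\label{lem:score}
For every $P$, every $g$ and every discriminator (\ref{eq:T}),
\begin{equation}\label{eq:lin}
\Big|F(P;g,T)-\frac wh\Big(P\varphi(u^Tz_g)-\int\varphi\,d\Phi\Big)\Big|\leq Ch.
\end{equation}
The map $P\mapsto Z(P;g)^{-1}$ is uniformly smooth on all distributions, with $e^{-C\lambda}\leq Z\leq e^{C\lambda}$ and $\|D^k(Z^{-1})\|\leq C_k\lambda^kZ^{-1}$.
\end{lemma}

\begin{lemma}\label{lem:gate}
The map $P\mapsto W(P;g)\in[0,1]$ is uniformly smooth on all distributions, with $\|D^kW\|\leq(2p)^{C_kp}$. In addition:
\begin{enumerate}
\item If $m(P;g)\leq0$, then $W$ and all its derivatives vanish at $P$.
\item If $m(P;g)\geq2a_l$, then $W(P;g)\geq2^{-pl^2}$.
\item If $m(P;g)>1/8$, then $W(P;g)\geq2^{-p}$ and $D^kW(P;g)=0$ for $k\geq1$.
\item Each $D^kW(P;g)[\mu_1,\dots,\mu_k]$ is continuous in $g$, and $DW(P;g)$ is integration against a bounded measurable function.
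\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:local}
Let $P\in\D$ and $0\leq\delta<1-\Delta(P)$. There is a nonempty open set $O$ of generators with $\inf_{g\in O}m(P;g)>\delta$. There is also an $r\geq1$ such that $m(P;g)<-\delta$ for all $g\notin\Omega_r$.
\end{lemma}

\begin{lemma}\label{lem:prior}
For $r\geq1$, we have $\int_{\Omega_r}(1+\|\eta\|+\opnorm{\Gamma})\,\pi(dg)\leq(2r)^{Cp^2}$.
\end{lemma}

\begin{lemma}\label{lem:ident}
Let $Y\sim H\in\mathcal H(M)$. For $\sigma>0$ and $\tau\in\R$, set
$$J(\sigma,\tau)=\max_{\varphi\in\{\sig,b\}}\Big|\E\varphi(\sigma Y-\tau)-\int\varphi\,d\Phi\Big|.$$
Then $\int b\,d\Phi\geq0.79$, and the following hold.
\begin{enumerate}
\item If $\sigma\geq1/2$, then $J(\sigma,\tau)\leq C(|\sigma-1|+|\tau|)$.
\item For all $\sigma$ and $\tau$, $J(\sigma,\tau)\geq c_M\big((|\sigma-1|+|\tau|)\wedge1\big)$.
\item If $\sigma\vee|\tau|\geq60M$, then $\E b(\sigma Y-\tau)\leq1/3$.
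\end{enumerate}
\end{lemma}

Definition \ref{def:smooth} only involves differentiation along segments, so the usual rules of calculus apply. Uniform smoothness is preserved by products, and by composition with a function that is $C^\infty$ near the closure of the range. By dominated convergence, it is also preserved by sums and integrals over a parameter, provided the derivatives are measurable in the parameter and have an integrable bound at each order.

\subsection{Proofs of Proposition \ref{prop:limits} and Proposition \ref{prop:price}}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
Let $V$ be a hyperplane. Write $P=P'+P''$, where $P'$ is the restriction of $P$ to $V$. Let $A$ be an affine map with determinant $2$ that fixes $V$ pointwise, and let it act on measures by taking images. The distributions
$$Q_k=P'+\tfrac12(P''+A^kP''),\qquad A^{-k}Q_k=P'+\tfrac12(A^{-k}P''+P'')$$
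are both within total variation $(1-P(V))/2$ of $P$. By equivariance, the determinants of their scatter matrices have ratio $4^k$. Hence $\Theta$ breaks down on this ball. Taking the supremum over $V$ gives the first bound.

For a sample, choose $V$ to contain $n\Delta(P_n)$ points, and let $n'$ be the number of remaining points. Apply $A^k$ to $\lceil n'/2\rceil$ of them. The new sample and its image under $A^{-k}$ each differ from the original in at most $\lceil n'/2\rceil$ places. The same comparison of determinants gives the second bound.

For the last claim, fix $\epsilon\in(0,1)$. As $t\to0$, the mixture $Q_t=(1-\epsilon)N(0,t^2I_p)+\epsilon N(0,I_p)$ converges weakly to a member of $\D$. Thus $\Sigma(Q_t)$ has a positive definite limit. The scatter of $(1-\epsilon)N(0,I_p)+\epsilon N(0,t^{-2}I_p)$ is $t^{-2}\Sigma(Q_t)$, which is unbounded.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:price}]
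We have $\hs{f\cdot P_0}\leq\|f\|_{L^1(P_0)}$. On measures with a density, the derivative of $\Theta$ is therefore integration against an essentially bounded pair $(\psi,\Psi)$, with $\Psi$ symmetric. We only apply it to measures of total mass zero, so we may assume $P_0\psi=0$ and $P_0\Psi=0$.

Consider $Q=(1-\epsilon)P_0+\epsilon P_0(\cdot\mid B)$, where $\psi$ or $\Psi$ is nearly constant and of nearly maximal norm on $B$. This shows that the two limits are at least $\operatorname{ess\,sup}\|\psi\|$ and $\operatorname{ess\,sup}\opnorm{\Psi}$, respectively.

Let $X\sim P_0$. The paths $N(tv,I_p)$ and $N(0,I_p+tA)$, with $A$ symmetric, are differentiable in $L^1$ at $t=0$. Their scores are $v^TX$ and $(X^TAX-\operatorname{tr}A)/2$. Equivariance gives
$$\E[\psi(X)\,v^TX]=v,\qquad\E[\Psi(X)\,X^TAX]=2A.$$
Take inner products with $v$ and $A$, and sum over orthonormal bases. We obtain $\E X^T\psi(X)=p$ and $\E X^T\Psi(X)X=p(p+1)$. The claim follows from $\E\|X\|\leq\sqrt p$ and $\E\|X\|^2=p$.
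\end{proof}

\subsection{Proofs of Theorem \ref{thm:smooth}, Theorem \ref{thm:break} and Corollary \ref{cor:reg}}

Write $\omega(Q;g)=W(Q;g)/Z(Q;g)$, and for a function $f$ of the generator put
$$N_f(Q)=\int f(g)\,\omega(Q;g)\,\pi(dg).$$
Every linear function $f$ satisfies $f(\Theta_h)=N_f/N_1$.

Both theorems rest on one observation. Fix $P\in\D$ and $\delta<1-\Delta(P)$, and let $\mathcal U$ be a set of distributions with
\begin{equation}\label{eq:close}
|m(Q;g)-m(P;g)|\leq\delta\quad\text{for all }Q\in\mathcal U\text{ and all }g.
\end{equation}
Take $O$ and $r$ from Lemma \ref{lem:local}. By Lemma \ref{lem:gate}, for $Q\in\mathcal U$ the weight $\omega(Q;g)$ and all its derivatives vanish when $g\notin\Omega_r$. On $\mathcal U\times O$ the margin is bounded away from zero, and so is $\omega$ by Lemmas \ref{lem:score} and \ref{lem:gate}. Also $\omega\leq e^{C\lambda}$ everywhere. Lemma \ref{lem:prior} now gives
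\begin{equation}\label{eq:bounds}
\inf_{Q\in\mathcal U}N_1(Q)>0,\qquad\sup_{Q\in\mathcal U}N_{1+\|\eta\|+\opnorm{\Gamma}}(Q)<\infty,\qquad\Sigma_h(Q)\succeq r^{-1}I_p\ \text{ on }\mathcal U.
\end{equation}
The last inequality holds because $\Sigma_h(Q)$ is an average of matrices $\Gamma\succeq r^{-1}I_p$.

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Taking $\mathcal U=\{P\}$ in (\ref{eq:bounds}) shows that $\Theta_h(P)$ is well defined and that its scatter is positive definite.

Let $P'$ be the image of $P$ under $x\mapsto Ax+v$, and let $g'=(A\eta+v,A\Gamma A^T)$. Then $z_{g'}(Ax+v)=Uz_g(x)$ for the orthogonal matrix $U=(A\Gamma A^T)^{-1/2}A\Gamma^{1/2}$. The measure $du$ is invariant under $U$, and affine maps preserve flats and their dimensions. Therefore $\omega(P';g')=\omega(P;g)$. The substitution $g\mapsto g'$ multiplies $\pi$ by a constant, which cancels in (\ref{eq:def}). This proves equivariance.

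By Lemma \ref{lem:norm}, the convex set $\mathcal U_P$ lies in $\D$ and satisfies (\ref{eq:close}) with $\delta=(1-\Delta(P))/2$. By Lemmas \ref{lem:score} and \ref{lem:gate}, $\|D^k\omega(Q;g)\|$ is bounded on $\mathcal U_P$ by a multiple of $\I_{\Omega_r}(g)$. These derivatives are continuous in $g$ when evaluated at fixed measures; for the factor $Z^{-1}$ this follows from dominated convergence. Lemma \ref{lem:prior} shows that $N_f$ is uniformly smooth on $\mathcal U_P$ for every affine $f$. Since $N_1$ is bounded away from zero, the ratios $N_f/N_1$ are uniformly smooth as well.

Finally, $D\omega(Q;g)$ is integration against a function of $x$, whose value at $x$ is obtained by applying $D\omega(Q;g)$ to the point mass at $x$. This function is measurable in $x$, continuous in $g$, and bounded by a multiple of $\I_{\Omega_r}(g)$. It is therefore jointly measurable. Fubini's theorem and the quotient rule give the functions $\psi_Q$.
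\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:break}]
Let $\epsilon<(1-\Delta(P))/2$. The ball $\{Q:\TV(Q,P)\leq\epsilon\}$ lies in $\D$. By (\ref{eq:mlip}), it satisfies (\ref{eq:close}) with $\delta=2\epsilon$. Thus (\ref{eq:bounds}) excludes breakdown on it.

Replacing $j$ observations moves $P_n$ by at most $j/n$ in total variation. Breakdown therefore requires $j\geq\lceil(n-n\Delta(P_n))/2\rceil$, which is the integer in (\ref{eq:DG}). Proposition \ref{prop:limits} gives the reverse inequalities.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:reg}]
Equivariance is inherited from $\Theta_h$. Smoothness and boundedness follow from the two proofs above, because $\Sigma_h$ stays in a compact set of positive definite matrices. Under conditional symmetry, the law of $(x,\xi)$ is invariant under $\xi\mapsto-\xi$. In these coordinates equivariance forces $\theta_\xi=0$ and $\Sigma_{x\xi}=0$. Transforming back gives $(\alpha,\beta)$.
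\end{proof}

\subsection{Proof of Theorem \ref{thm:ell}}

\begin{proof}
By equivariance we may assume $(\theta,\Sigma)=(0,I_p)$. In this proof constants may depend on $M$. Let $\hs{Q-P_0}\leq\delta$, where $\delta$ and $h$ are below a small constant. Since $\Delta(P_0)\leq1/4$, Lemma \ref{lem:norm} gives $Q\in\D$. Define
$$e(g)=\opnorm{\Gamma^{-1}-I_p}\vee\|\Gamma^{-1/2}\eta\|,\qquad\ell(g)=\|\eta\|+\opnorm{\Gamma-I_p}.$$
If $e(g)\leq1/2$, then $\ell(g)\leq4e(g)$. Under $P_0$, the variable $u^Tz_g(X)$ has the law of $\sigma_uY-\tau_u$, where
$$Y\sim H,\qquad\sigma_u=\|\Gamma^{-1/2}u\|,\qquad\tau_u=u^T\Gamma^{-1/2}\eta.$$

\textit{The partition function.} By Lemma \ref{lem:norm} and (\ref{eq:lin}),
$$\Big|\max_{w,\varphi}F(Q;g,T)-J(\sigma_u,\tau_u)\Big|\leq C(\delta+h).$$
When $e(g)\leq1/2$, we have $|\sigma_u-1|\vee|\tau_u|\leq e(g)$ for all $u$. The first part of Lemma \ref{lem:ident} gives
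\begin{equation}\label{eq:Zup}
Z(Q;g)\leq\exp\big(C\lambda(\delta+h+e(g))\big)\qquad\text{if }e(g)\leq1/2.
\end{equation}
For an arbitrary $g$, choose a unit vector $u_0$ with $|\sigma_{u_0}^2-1|\vee|\tau_{u_0}|=e(g)$. On the cap $\|u-u_0\|\leq1/4$ we have $|\sigma_u^2-1|\vee|\tau_u|\geq e(g)/2$. The cap has measure at least $9^{-p}$, because $9^p$ such caps cover the sphere. Also $|\sigma-1|\geq(|\sigma^2-1|/3)\wedge1$. The second part of Lemma \ref{lem:ident} therefore gives a constant $c_1>0$ with
\begin{equation}\label{eq:Zlow}
Z(Q;g)\geq\tfrac14\,9^{-p}\exp\big(c_1\lambda(e(g)\wedge1)-C\lambda(\delta+h)\big).
\end{equation}

\textit{The gate.} Note that $P_0k_g=\int\E b(\sigma_uY-\tau_u)\,du$. If $e(g)\leq1/2$, Lemma \ref{lem:ident} and (\ref{eq:mlip}) give
$$m(Q;g)\geq2\big(0.79-Ce(g)\big)-1-\tfrac14-8\delta.$$
Hence there is a constant $c_0\in(0,1/2]$ such that
\begin{equation}\label{eq:open}
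m(Q;g)>1/8\qquad\text{if }e(g)\leq c_0.
\end{equation}
If $g\notin\Omega_r$, there is a vector $v$ with $\|v\|>\sqrt r$ and $\sigma_u\vee|\tau_u|\geq|u^Tv|$ for all $u$. One takes either $\Gamma^{-1/2}\eta$, or the top unit eigenvector of $\Gamma^{-1/2}$ multiplied by its eigenvalue. The set $\{u:|u^Tv|<60M\}$ has measure at most $C\sqrt{p/r}$. Fix $r=C'p$ so that this is at most $1/24$. The third part of Lemma \ref{lem:ident} gives $P_0k_g\leq1/3+1/24=3/8$. Using the empty flat, we obtain
\begin{equation}\label{eq:closed}
m(Q;g)\leq-\tfrac14+8\delta<0\qquad\text{if }g\notin\Omega_r.
\end{equation}

\textit{Concentration.} Recall that $\lambda h=p^2\log(2p/h)$. Every factor of the form $(2p/h)^{Cp^2}$ thus equals $e^{C\lambda h}$. Let $B$ be the set of generators for which all entries of $\eta$ and $\Gamma-I_p$ are at most $h/(4p)$ in absolute value. On $B$ we have $e(g)\leq h$, and
$$\pi(B)\geq2^{-p(p+2)}\big(h/(2p)\big)^{p(p+3)/2}\geq e^{-C\lambda h}.$$
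By (\ref{eq:Zup}), (\ref{eq:open}) and Lemma \ref{lem:gate}, it follows that $N_1(Q)\geq e^{-C\lambda(\delta+h)}$.

Let $K=(2p)^{Cp}$ be a bound for $\|D^kW\|$ with $k\leq2$. For $\rho\leq1$, inequality (\ref{eq:Zlow}) and Lemma \ref{lem:prior} give a constant $C_*$ with
\begin{equation}\label{eq:tail}
\frac K{N_1(Q)}\int_{\Omega_r\cap\{e>\rho\}}\frac{1+\ell(g)}{Z(Q;g)}\,\pi(dg)\leq\exp\big(C_*\lambda(\delta+h)-c_1\lambda\rho\big).
\end{equation}
Choose $\rho=(C_*+1)(\delta+h)/c_1$. This is at most $c_0$ when $\delta$ and $h$ are small enough. The right side of (\ref{eq:tail}) is then at most $e^{-\lambda h}\leq h$. By (\ref{eq:closed}), generators outside $\Omega_r$ have weight zero. Consequently
$$\|\Theta_h(Q)-(0,I_p)\|_{I_p}\leq\frac{N_\ell(Q)}{N_1(Q)}\leq4\rho+h.$$
Taking $\delta=\hs{Q-P_0}$ proves (\ref{eq:bias}).

\textit{The second derivative.} Let $k\leq2$. On $\{e\leq\rho\}$ the derivatives of the gate vanish by (\ref{eq:open}), so $\|D^k\omega\|\leq C\lambda^k\omega$. On $\Omega_r\cap\{e>\rho\}$ we have $\|D^k\omega\|\leq CK\lambda^k/Z$, and outside $\Omega_r$ the derivatives are zero. Thus (\ref{eq:tail}) gives
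$$\|D^kN_f(Q)\|\leq C\lambda^kN_1(Q)$$
for every affine $f$ with $|f|\leq1+\ell$, including $f=1$. By the quotient rule, $\|D^2(N_f/N_1)\|\leq C\lambda^2$ throughout a ball of constant radius around $P_0$. Apply this to $f(g)=L(\eta,\Gamma-I_p)$, where $L$ is any linear functional of norm one for $\|\cdot\|_{I_p}$. Taylor's formula (\ref{eq:taylor}) yields (\ref{eq:bahadur}).
\end{proof}

\subsection{Proofs of Auxiliary Lemmas}\label{sec:aux}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
For affine functions $l_1,\dots,l_i$, let $A_i$ be the set of points at which they are not all zero and the first nonzero value is positive. Its indicator is the pointwise limit of the indicator of the halfspace $\{l_1+tl_2+\dots+t^{i-1}l_i>0\}$ as $t\downarrow0$. Hence $|\mu(A_i)|\leq\hs{\mu}$.

If $V=\{l_1=\dots=l_i=0\}$, then $V\cap\{l_{i+1}>0\}=A_{i+1}\setminus A_i$ and $A_i\subset A_{i+1}$. The measure of this set is therefore at most $2\hs{\mu}$ in absolute value. Taking $l_{i+1}=1$ gives the third inequality. The first two follow from $f(l)=\int\I\{l>t\}f'(t)\,dt$.

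Since $\|b'\|_1=2$, averaging over $u$ gives $|\int k_g\,d\mu|\leq2\hs{\mu}$ and $|\int_Vk_g\,d\mu|\leq4\hs{\mu}$. This proves the first bound in (\ref{eq:mlip}). The second holds because $k_g(2-\I_V)$ takes values in $[0,2]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:score}]
By Condition \ref{cond:G}, the functions $y\mapsto S(\sig(y),1)$ and $y\mapsto S(\sig(y),0)$ are $C^2$ on $[-1,1]$. Their values at zero add up to $2G(1/2)$, and their derivatives there are $c_G$ and $-c_G$. Since $|w\varphi|\leq h$, Taylor's formula gives (\ref{eq:lin}). In particular $|F|\leq C$, which gives the bounds on $Z$.

Up to a term that does not depend on $P$, the objective is $Pf(u^Tz_g)$, where
$$f(t)=\frac{S(\sig(w\varphi(t)),1)-S(1/2,1)}{c_Gh}.$$
Here $f(-\infty)=0$ and $\|f'\|_1\leq C$. By Lemma \ref{lem:norm}, $F$ is affine in $P$ with a linear part of norm at most $C$. Differentiating (\ref{eq:Z}) gives $\|D^kZ\|\leq(C\lambda)^kZ$, and the chain rule gives the bound for $Z^{-1}$.
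\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gate}]
Fix $a$. For $-1\leq j\leq p-1$, we have $a\leq t_j-s$ and $t_j\leq2a$. Thus $W_a=0$ when $m<a$, and $W_a=1$ when $m\geq2a$.

Formulas (\ref{eq:m}) and (\ref{eq:Wa}) also make sense for signed measures, and each $m_V$ is then affine with a linear part of norm at most $8$. In addition,
$$\sup_V|m_V(P;g')-m_V(P;g)|\leq2P|k_{g'}-k_g|\to0\qquad\text{as }g'\to g.$$
So the functions $m_V$ are equicontinuous at each pair $(P,g)$. Fix such a pair, with $P$ a probability measure. There are two cases.

If $m_V<t_{\dim V}-s$ for some flat $V$, then $W_a$ vanishes in a neighborhood of $(P,g)$.

Otherwise $m_V\geq t_{\dim V}-s$ for all flats. Call $V$ \textit{active} if $m_V<t_{\dim V}+s$. We count the active flats. Let $\nu=k_g\cdot P$, a positive measure of mass at most one. If $V$ is active with dimension $j\geq0$, then every flat $V'\subsetneq V$, including the empty one, satisfies
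$$\nu(V\setminus V')=m_{V'}-m_V\geq(t_{j-1}-s)-(t_j+s)=2s.$$
Choose $x_0,\dots,x_j\in V$ successively, each outside the affine span of its predecessors. By Fubini's theorem, the set of $(j+1)$-tuples with affine span $V$ has $\nu^{\otimes(j+1)}$-measure at least $(2s)^{j+1}$. These sets are disjoint for different $V$. The number of active flats is therefore at most
$$\sum_{i=0}^p(2s)^{-i}\leq s^{-p}.$$

By equicontinuity, all inactive factors equal one in a common neighborhood of $(P,g)$. There $W_a$ is a product of at most $s^{-p}$ factors, each being $\gamma$ composed with an affine functional whose linear part has norm at most $8/s$.

In both cases $W_a(\cdot\,;g)$ is $C^\infty$ near $P$ in the normed space $\mathcal M$, and
$$\|D^kW_a(P;g)\|\leq C_ks^{-k(p+1)}\leq C_k(5p/a)^{2kp}.$$
The local formula also shows that $W_a$ has the fourth property of the lemma.

Now take $a=a_l$ and sum over $l$. Since
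$$\sum_{l\geq1}2^{-pl^2}(40p\,2^l)^{2kp}=(40p)^{2kp}\,2^{pk^2}\sum_{l\geq1}2^{-p(l-k)^2}\leq(2p)^{C_kp},$$
the series (\ref{eq:W}) and each of its differentiated series converge uniformly in $(P,g)$. This proves uniform smoothness, the derivative bounds and the fourth property.

If $m\leq0$, every $W_{a_l}$ vanishes near $P$. If $m\geq2a_l$, then $W_{a_l}=1$. If $m>1/8=2a_1$, every $W_{a_l}$ equals one near $P$. These facts give the first three properties.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
We have $m(P;g)\geq2Pk_g-1-\Delta(P)$. The right side is continuous in $g$, and it tends to $1-\Delta(P)$ along $g=(0,tI_p)$ as $t\to\infty$. This gives the set $O$.

Suppose the second claim fails. Then there are $g_i\notin\Omega_i$ with $m(P;g_i)\geq-\delta$. By the definition of $\Omega_i$, there are unit vectors $u_i$ with $u_i^Tz_{g_i}=d_il_i$, where $d_i\to\infty$ and $l_i$ is an affine function whose coefficient vector has norm one. Along a subsequence, $l_i$ converges to a nonzero affine function $l$. Its zero set, which may be empty, lies in a hyperplane $V$. For $x\notin V$ we have $\|z_{g_i}(x)\|\to\infty$, and hence $k_{g_i}(x)\to0$. By dominated convergence,
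$$m(P;g_i)\leq2P(k_{g_i}\I_{V^c})+P(k_{g_i}\I_V)-1\leq o(1)+\Delta(P)-1.$$
This contradicts $\delta<1-\Delta(P)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prior}]
On $\Omega_r$ we have $1+\|\eta\|+\opnorm{\Gamma}\leq3r\opnorm{\Gamma}$. For fixed $\Gamma$, the admissible $\eta$ fill a volume of at most $(4r)^{p/2}\det(\Gamma)^{1/2}$. Substitute $A=r\Gamma\succeq I_p$ and use $\opnorm{A}\leq\det A$. The integral is at most
$$(2r)^{Cp^2}\int_{A\succeq I_p}\det(A)^{-p-1/2}\,dA.$$
In terms of the eigenvalues $x_1>\dots>x_p\geq1$, Lebesgue measure has density $\prod_{i<j}(x_i-x_j)$, multiplied by a constant that is at most $e^{Cp^2}$ \cite[Theorem 3.2.17]{Mu82}. This product is at most $\det(A)^{p-1}$. The last integral is therefore bounded by $e^{Cp^2}(\int_1^\infty x^{-3/2}dx)^p=e^{Cp^2}2^p$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ident}]
Jensen's inequality gives $\int b\,d\Phi\geq(1+\cosh1)/(e^{1/2}+\cosh1)\geq0.79$. Since $b(4)<0.09$, the two conditions defining $\mathcal H(M)$ imply
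\begin{equation}\label{eq:mass}
\Prob(|Y|\leq4)\geq0.7,\qquad\Prob\big(1/(2M)\leq|Y|\leq4\big)\geq0.45.
\end{equation}

By symmetry and calibration, $J(1,0)=0$. For both units, $\varphi'(t)$ and $t\varphi'(t)$ are bounded. Changing first $\tau$ to $0$ and then $\sigma$ to $1$ proves the first claim.

For the second claim, we may assume that $J=J(\sigma,\tau)$ is below a small absolute constant. By symmetry of $Y$, we may also assume $\tau\geq0$. Then $\E b(\sigma Y-\tau)\geq1/2$. Since $|(\log\sig')'|\leq1$ and $\sig'\geq b/6$,
$$\sig(y+2\tau)-\sig(y)\geq c(\tau\wedge1)\,b(y)\qquad\text{for all }y.$$
Put $y=\sigma Y-\tau$ and take expectations. By symmetry, the left side has mean $1-2\E\,\sig(\sigma Y-\tau)\leq2J$. It follows that $\tau\leq CJ$, and therefore $|\E b(\sigma Y)-\E b(Y)|\leq CJ$.

The difference $b(\sigma y)-b(y)$ does not change sign as $y$ varies. For $1/(2M)\leq|y|\leq4$, its absolute value is at least $c_M(|\sigma-1|\wedge1)$. Indeed, monotonicity reduces this to $\sigma\in[1/2,2]$, and $|b'|$ is bounded below on $[1/(4M),8]$. With (\ref{eq:mass}) we obtain $|\sigma-1|\wedge1\leq C_MJ$, which proves the second claim.

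For the third claim, use $\E b(\sigma Y-\tau)\leq\Prob(|\sigma Y-\tau|\leq6)+b(6)$ and $b(6)<0.02$. If $\sigma\geq12M$, the event confines $Y$ to an interval of length at most $1/M$, so its probability is at most $1/4$. If $\sigma<12M$ and $|\tau|\geq60M$, the event forces $|Y|>4$, so its probability is at most $0.3$.
\end{proof}

\end{document}
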